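# Slicing Dominates Smoothing: The Optimal Projection Dimension of Max-Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced information measures study high-dimensional dependence through $k$-dimensional linear projections. How large must $k$ be for the projections to retain the mutual information? Tsur, Goldfeld, and Greenewald conjectured that the answer is governed by an intrinsic dimension, even for data that does not lie on a low-dimensional set. This work proves a sharp form of that conjecture. We measure intrinsic dimension by the normalized minimax risk of denoising the data at noise levels above $\sigma$. Once $k$ is large and exceeds this dimension by a factor $1+\varepsilon$, a random $k$-dimensional projection of $X$ is as informative as the full noisy vector $X+\sigma Z$ about *every* target variable, up to $k^{-1/10}$ nats. The bound requires no density or product structure, and depends on neither the ambient dimension nor the diameter of the data. The constant $1$ cannot be improved, even by optimized projections. We deduce that, for every joint law with finite mutual information, the optimal $k$ for max-slicing is asymptotically the smallest intrinsic dimension of linear views of the data that retain the information.

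## 1 Introduction

Mutual information is hard to estimate in high dimensions, and two ways of regularizing it have received much attention. *Smoothing* adds Gaussian noise to the variables [5, 6]. It has a clear meaning, since it discards only the dependence below a chosen resolution, but it leaves the ambient dimension intact. *Slicing* replaces the variables by $k$-dimensional projections. These are drawn at random in average-sliced mutual information (aSMI) [2, 3] and optimized in max-sliced mutual information (mSMI) [1].

Slicing removes the ambient dimension, but it has been unclear what it discards. Both variants vanish only under independence, yet they can severely misrepresent the amount of dependence [4]. The basic question is therefore how to choose $k$. The authors of [1] note that data in a $d'$-dimensional subspace needs only $k=d'$. They conjecture that the optimal $k$ is tied to an intrinsic dimension even when the support is not low-dimensional.

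Exactly low-dimensional supports are covered by known results. A generic projection is almost surely injective once $k$ exceeds the Hausdorff dimension of the support [7, Corollary 1.5]. This argument says nothing about distributions with a density. Approximate recovery does not repair it. If $X$ lies in a ball of radius $\sigma\sqrt m$ in a space of very high dimension, then the center of the ball is a nearly minimax denoiser at noise level $\sigma$. The center carries no information, while $X+\sigma Z$ may carry order $m$ nats.

### 1.1 Contributions

We compare slicing with smoothing directly. Let $\dim_\sigma(X)$ be the least $m$ such that $X$ can be denoised with worst-case squared error $m\tau^2$ at every noise level $\tau\ge\sigma$. Our main result (Theorem 1) states that

$$\text{mSMI}\ \ge\ \text{aSMI}\ \ge\ \mathsf I(X+\sigma Z;Y+\sigma Z')-2k^{-1/10}$$

for all large $k\ge(1+\varepsilon)\big(\dim_\sigma(X)\vee\dim_\sigma(Y)\big)$. The error is measured in total nats, not nats per dimension. The bound is therefore meaningful even when $X$ and $Y$ share only a fraction of a bit. For bounded data we also prove a version with no error term, valid for every $k\ge1$, at the price of a constant factor (Theorem 2).

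We then determine the optimal projection dimension. The rank constraint in mSMI can be relaxed to a constraint on intrinsic dimension, at the cost of a factor $1+\varepsilon$ in $k$ (Theorem 3).

Two constructions mark the limits of these results. For data within distance $r$ of an $a$-dimensional subspace, the threshold is asymptotically $a+r^2/\sigma^2$, and below it even the best projection can lose a linear number of nats. Moreover, the conjecture is false if "intrinsic dimension" refers to a latent signal rather than to the observed data.

## 2 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\vee,\wedge$ for maximum and minimum. The letters $Z,Z',Z_i$ denote standard Gaussian vectors, independent of each other and of the data. Logarithms are natural, $\mathsf H$ is Shannon entropy, and $\mathrm{mmse}(X|\mathcal G)=\mathbb E\|X-\mathbb E[X|\mathcal G]\|^2$. No densities are assumed.

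**Sliced and smoothed information.** Let $\mathrm{St}(k,d)$ be the set of $d\times(k\wedge d)$ matrices with orthonormal columns. For $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$, the mSMI is

$$\overline{\mathsf{SI}}_k(X;Y)=\sup_{(A,B)\in\mathrm{St}(k,d_x)\times\mathrm{St}(k,d_y)}\mathsf I(A^\intercal X;B^\intercal Y).$$

The aSMI $\underline{\mathsf{SI}}_k(X;Y)$ replaces the supremum by the Haar average. The smoothed mutual information is $\mathsf I_\sigma(X;Y)=\mathsf I(X+\sigma Z;Y+\sigma Z')$. By data processing and lower semicontinuity, it increases to $\mathsf I(X;Y)$ as $\sigma\downarrow0$.

**Two information-theoretic facts.** Let $W$ be square-integrable and let $Z$ be independent of $(W,\mathcal G)$. The I-MMSE relation [19] states that

$$\tfrac{d}{dt}\,\mathsf I(W;\sqrt tW+Z\,|\,\mathcal G)=\tfrac12\,\mathrm{mmse}(W\,|\,\mathcal G,\sqrt tW+Z).\tag{1}$$

Next, if $W=W'$ outside an event $F$, then adding and removing the indicator $1_F$ gives

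$$\mathsf I(Y;W|O)\le\mathsf I(Y;W'|O)+2\mathsf H(1_F)+\mathbb P(F)\,\mathsf I(Y;W|O,F).\tag{2}$$

The last mutual information is computed under $\mathbb P(\cdot|F)$.

## 3 Slicing versus Smoothing

We use a minimax, finite-resolution analog of the MMSE dimension of [8]. Normalized minimax risks of this kind appear in compressed sensing [9, 10, 11].

**Definition 1 (Denoising dimension).** For a nonempty Borel set $T\subseteq\mathbb R^d$ and $\sigma>0$, let

$$\dim_\sigma(T)=\sup_{\tau\ge\sigma}\ \frac1{\tau^2}\inf_{\varphi}\sup_{x\in T}\mathbb E\|\varphi(x+\tau Z)-x\|^2,$$

where $\varphi$ ranges over Borel maps. For a random vector, $\dim_\sigma(X)$ is the infimum of $\dim_\sigma(T)$ over sets with $\mathbb P(X\in T)=1$.

### 3.1 Structural Properties

Unlike Hausdorff dimension, this quantity is stable under thickening. Recall that a set has doubling dimension at most $a$ if each of its balls is covered by $2^a$ balls of half the radius.

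**Proposition 1 (Structural properties).** The following hold.

1. **Bounds and scaling:** $\dim_\sigma(T)\le d$ and $\dim_\sigma(T)=\dim_1(T/\sigma)$. The dimension is nondecreasing in $T$ and nonincreasing in $\sigma$.
2. **Approximate subspaces:** If $T$ lies within distance $r$ of an $a$-dimensional affine subspace, then $\dim_\sigma(T)\le a+r^2/\sigma^2$.
3. **Approximate manifolds and fractals:** If $T$ lies within distance $r$ of a set of doubling dimension $a$, then $\dim_\sigma(T)\le C(1+a+r^2/\sigma^2)$ for a universal $C$.

The proof is standard and appears in Supplement A.1.

### 3.2 The Comparison Theorem

**Theorem 1 (Slicing dominates smoothing).** For every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $X\in\mathbb R^d$ be jointly distributed with a variable $Y$ in any standard Borel space, and let $A$ be an independent Haar matrix in $\mathrm{St}(k,d)$. If $k\ge K_\varepsilon\vee(1+\varepsilon)\dim_\sigma(X)$, then

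$$\mathsf I(A^\intercal X;Y|A)\ \ge\ \mathsf I(X+\sigma Z;Y)-k^{-1/10}.\tag{3}$$

If in addition $Y$ is a random vector and $k\ge(1+\varepsilon)\dim_\sigma(Y)$, then

$$\mathsf I(X;Y)\ \ge\ \overline{\mathsf{SI}}_k(X;Y)\ \ge\ \underline{\mathsf{SI}}_k(X;Y)\ \ge\ \mathsf I_\sigma(X;Y)-2k^{-1/10}.\tag{4}$$

The theorem is proven in Supplement A.2. We trade projections for Gaussian signal-to-noise ratio (SNR), about $\sqrt k$ of them at a time. The remaining observations locate $X$ near a center $c$. One block of projections can then be turned into a Gaussian observation of $(1+\theta)(X-c)$, where $\theta$ is a small unknown gain error caused by not knowing $\|X-c\|$.

The main difficulty is to remove $\theta$ at a total cost of $o(1)$ nats. This requires $c$ to be close to the posterior mean. It also requires $\|X-c\|$ to be estimated accurately from data that was not used to build $c$. We reconcile these competing demands by working with three nested centers.

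**Remark 1 (Relation to compressed sensing).** The link between denoising risk and the number of measurements needed for *reconstruction* goes back to [9] and is developed in [10, 11]. State evolution [12, 22] compares linear measurements with a Gaussian channel for Lipschitz denoisers and regular test functions. General priors are treated in [13], again for reconstruction. Replica formulas [14, 15] give the information about the signal to leading order, with an error of $o(k)$ nats. Such statements do not control the information about a single noisy label. Inequality (3) does so for all labels at once: up to $o(1)$, slicing is *less noisy* than smoothing in the sense of [17].

**Remark 2 (Outliers).** Suppose that $k\ge K_\varepsilon\vee(1+\varepsilon)\dim_\sigma(T)$, but $F=\{X\notin T\}$ has positive probability. Conditioning on $1_F$ shows that (3) still holds with the additional loss $\mathsf H(1_F)+\mathbb P(F)\,\mathsf I(X+\sigma Z;Y|F)$.

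### 3.3 Small Projection Dimensions

The constant $K_\varepsilon$ produced by our proof is very large. The next bound is explicit and has no error term.

**Theorem 2 (Exact domination for bounded data).** If $X$ lies in a ball of radius $r$ and $k\ge70r^2/\sigma^2$, then $\mathsf I(A^\intercal X;Y|A)\ge\mathsf I(X+\sigma Z;Y)$ for every $Y$. If $Y$ also lies in a ball of radius $r$, then $\underline{\mathsf{SI}}_k(X;Y)\ge\mathsf I_\sigma(X;Y)$.

The proof in Supplement A.3 uses the $\chi^2$ criterion for less noisy channels [18]. In particular, the original one-dimensional SMI of [2] dominates $\mathsf I_\sigma$ at $\sigma=9r$, in every ambient dimension.

## 4 The Optimal Projection Dimension

### 4.1 A Variational Characterization

Optimized projections can ignore or attenuate irrelevant directions. The dimension that matters for mSMI is therefore that of the best linear view of the data. Define

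$$\mathsf R_m(X;Y)=\sup\big\{\mathsf I(WX+Z;W'Y+Z'):\ \dim_1(WX)\vee\dim_1(W'Y)\le m\big\},$$

where $W,W'$ are matrices of *arbitrary rank*. When $\mathsf I(X;Y)<\infty$ and $\eta>0$, let

$$k^\star(\eta)=\min\{k\ge1:\overline{\mathsf{SI}}_k\ge\mathsf I(X;Y)-\eta\},\qquad m^\star(\eta)=\inf\{m\ge0:\mathsf R_m\ge\mathsf I(X;Y)-\eta\}.$$

**Theorem 3 (Optimal $k$).** For every pair of random vectors, every $\varepsilon>0$, and every $k\ge K_\varepsilon$,

$$\mathsf R_{k/(1+\varepsilon)}(X;Y)-2k^{-1/10}\ \le\ \overline{\mathsf{SI}}_k(X;Y)\ \le\ \mathsf R_k(X;Y).$$

If $\mathsf I(X;Y)<\infty$ and $0<\eta'<\eta$, then

$$m^\star(\eta)\ \le\ k^\star(\eta)\ \le\ (1+\varepsilon)\,m^\star(\eta')+K,$$

where $K$ depends only on $\varepsilon$ and $\eta-\eta'$. Moreover, $m^\star(\eta')\le\dim_\sigma(X)\vee\dim_\sigma(Y)$ for every $\sigma$ with $\mathsf I_\sigma(X;Y)\ge\mathsf I(X;Y)-\eta'$.

This is our precise form of the conjecture from [1]. It is deduced from Theorem 1 in Supplement A.4.

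**Remark 3 (Operational meaning).** Suppose two sensors send linear functions of their data over white Gaussian channels of unlimited bandwidth. Each transmitted signal must be recoverable with squared error at most $k$ times the noise variance, at the nominal noise level and at all higher ones. Up to the slack in Theorem 3, mSMI is the largest mutual information attainable between the two received signals.

### 4.2 Converse Results

The constant $1$ in Theorem 1 is optimal, for any split of the dimension between a subspace and its thickness.

**Proposition 2 (Sharpness).** Fix an integer $a\ge0$, numbers $r,\sigma>0$, and $\varepsilon\in(0,1)$. Put $m=a+r^2/\sigma^2$. There are a vector $X$ within distance $r$ of an $a$-dimensional subspace and a real variable $Y$ such that

$$\overline{\mathsf{SI}}_k(X;Y)\le\mathsf I_\sigma(X;Y)-\varepsilon^2m/10\qquad\text{for all }k\le(1-\varepsilon)m.$$

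One might hope that, for noisy views of a common signal, only the dimension of the signal matters. Two views of a change point show otherwise.

**Proposition 3 (Latent dimension is not enough).** Let $J$ be uniform on $\{1,\dots,d\}$. Put $S=e_1+\dots+e_J$, $X=S+Z$, and $Y=S+Z'$. There is a universal $C$ such that $\dim_\sigma(S)\le C$ for all $\sigma$, while

$$\overline{\mathsf{SI}}_k(X;Y)\le\mathsf I(X;Y)-\tfrac12\log(d/k)+C\qquad\text{for all }k\le d.$$

Both propositions are proven in Supplement A.5.

## 5 Conclusion

This paper showed that slicing at the denoising dimension retains the information that survives smoothing, with a sharp constant and a vanishing error. This identifies the optimal projection dimension of mSMI with an intrinsic dimension.

The results concern population quantities and do not address the cost of finding the best projection. We have not optimized the exponent $1/10$ or the constant $K_\varepsilon$. It remains open whether the additive error in (3) can be replaced by a factor $1-o(1)$, which would cover arbitrarily weak dependence.

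## A Proofs

### A.1 Proof of Proposition 1

Property 1 follows from the definition and the identity denoiser. For Property 2, projection onto the subspace has risk at most $a\tau^2+r^2$.

For Property 3, put $\rho=r+\tau\sqrt{1+a}$. Take a maximal $\rho$-separated subset of the doubling set, and let $\hat x$ be its point nearest to $x+\tau Z$. Some point $z_0$ of this net is within $2\rho$ of $x$. A net point $z$ with $\|z-x\|\ge4\rho$ beats $z_0$ with probability at most $e^{-\|z-x\|^2/(32\tau^2)}$. Hence, for $\lambda\ge4$,

$$\mathbb P(\lambda\rho<\|\hat x-x\|\le2\lambda\rho)\le(C\lambda)^ae^{-\lambda^2(1+a)/32}.$$

Summing over dyadic $\lambda$ above a universal constant bounds the risk by $C\rho^2$. $\square$

### A.2 Proof of Theorem 1

Inequality (4) follows by applying (3) first to $X$ with target $(B,B^\intercal Y)$, and then to $Y$ with target $X+\sigma Z$. We prove (3), and rescale so that $\sigma=1$.

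A *slice* is a pair $(g,\langle g,X\rangle)$ with a fresh $g\sim\mathcal N(0,I_d)$. Let $V_j$ consist of $j$ slices and let $U_t=\sqrt tX+Z$. The span of the slicing vectors is Haar distributed, so $\mathsf I(Y;V_k)=\mathsf I(A^\intercal X;Y|A)$.

Fix $\varepsilon\le1/100$ and put $\kappa=1+\varepsilon$. Suppose that $X\in T$ almost surely, $\dim_1(T)<m$, and $k\ge(1+16\varepsilon)m$. We show that, for $m\ge m_0(\varepsilon)$,

$$\mathsf I(Y;V_k)\ge\mathsf I(Y;U_1)-2m^{-1/9}.\tag{5}$$

Taking $m=k/(1+16\varepsilon)$ then gives (3) with $17\varepsilon$ in place of $\varepsilon$. The hypothesis supplies maps $\varphi_t$ with

$$\sup_{x\in T}\mathbb E\|\varphi_t(\sqrt tx+Z)-x\|^2\le m/t,\qquad0<t\le1.\tag{6}$$

**Conventions.** Constants $C$ depend only on $\varepsilon$, the number $m$ is large, and $\ell=\log m$. A quantity is *negligible* if it is at most $Ce^{-\ell^2/C}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomial factors in $m$ preserve negligibility.

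Write $\mathcal E(j,t)=(V_j,U_t)$. Observations $U_s$ and $U_t$ with independent noises are jointly equivalent to $U_{s+t}$. Realizing $U_t$ as a Brownian path with drift $X$ on $[0,t]$, we take the $\mathcal E(j,t)$ to be nested.

*Until Section A.2.5, we assume that $T$ lies in a ball of radius $m^3$.* All estimators are projected onto this ball.

#### A.2.1 Converting a block of slices

The first lemma uses Gaussian conditioning, as in the analysis of message passing [22]. A related coupling for spherical codes appears in [16].

**Lemma 1.** Given an integer $b\ge2$, numbers $s,\delta,\varrho>0$, and $c\in\mathbb R^d$, there is a randomized map from $b$ slices of an unknown $x$ to a vector $\Xi\in\mathbb R^d$ with the following property. Put $r^2=\|x-c\|^2+\delta^2$, and suppose that

$$r\le\varrho,\qquad(\varrho/r)(\sqrt s\,\varrho+\ell)\le\sqrt b-2\ell.\tag{7}$$

Then there are independent $\zeta\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_d)$ such that, w.o.p.,

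$$\Xi=\sqrt s\,(1+\theta)(x-c)+Z,\qquad\theta=\frac{\varrho^2}{r^2}-1+\frac{\sqrt{\varrho^2-r^2}}{\sqrt s\,r^2}\,\zeta.\tag{8}$$

*Proof.* Let $G$ have the slicing vectors as rows. Append an independent Gaussian column $W$ to get $\tilde G=[G\ W]$, and let $u=(x-c,\delta)/r$, a unit vector. The vector $y=G(x-c)+\delta W=r\tilde Gu$ is computable from the slices.

Draw $\xi\sim\mathcal N(0,1)$ and put $w=\sqrt s\varrho^2+\varrho\xi$. Choose a unit vector $a=a(y,w)\in\mathbb R^b$ with $\langle a,y\rangle=w$ whenever $|w|\le\|y\|$. Output $\Xi=G^\intercal a$. We have $\|y\|\ge r(\sqrt b-2\ell)$ and $|\xi|\le\ell$ w.o.p., and then $|w|\le\|y\|$ by (7).

Let $P=I-uu^\intercal$. Since $\tilde GP$ is independent of $(y,\xi)$, the vector $N=P\tilde G^\intercal a$ has law $\mathcal N(0,P)$ and is independent of $(y,\xi)$. On an enlarged space, write $\varrho\xi=r\zeta'+\sqrt{\varrho^2-r^2}\,\zeta$, with $\zeta,\zeta'$ independent standard normals that are independent of $N$. When $|w|\le\|y\|$,

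$$\tilde G^\intercal a=\frac wr\,u+N=\frac{\sqrt s\varrho^2+\sqrt{\varrho^2-r^2}\,\zeta}{r}\,u+(\zeta'u+N).$$

The last bracket is standard Gaussian and independent of $\zeta$. The first $d$ coordinates give (8). $\square$

#### A.2.2 Locating the signal

The next lemma is a reconstruction statement in the spirit of [9, 11], in the form needed here.

**Lemma 2.** If $j\ge\varepsilon m$ and $j+tm\ge\kappa^5m$, then some randomized estimator based on $\mathcal E(j,t)$ satisfies $\|\hat x-x\|^2\le\kappa^2m$ w.o.p., uniformly in $x\in T$.

*Proof.* In this proof a block consists of $b=\lfloor m/\ell^2\rfloor$ slices. For $0\le h\le L$, put

$$\rho_h^2=\kappa^{2+L-h}m,\qquad a_h=\kappa^4m(1-\ell^{-2})^{-h},$$

where $L=O(\ell)$ is minimal with $\rho_0\ge m^3$. We prove the following claim by induction on $h$.

*If $p\ge0$ is an integer and $pb+t\rho_h^2\ge a_h$, then $\mathcal E((p+2h)b,t)$ locates each $x\in T$ within $\rho_h$, except with probability $\beta_h$. Here $\beta_0=0$ and $\beta_{h+1}\le C\ell^2(\beta_h+e^{-\ell^2/C})$.*

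The case $h=L$ gives the lemma. Indeed, $Lb=o(m)$, $a_L=(\kappa^4+o(1))m$, and $\beta_L\le e^{O(\ell\log\ell)-\ell^2/C}$ is negligible. The case $h=0$ is trivial.

Now suppose that $pb+t\rho_{h+1}^2\ge a_{h+1}$ and that we hold $p+2h+2$ blocks. By discarding slices we may assume $p\le2\ell^2$. Set one block aside, and put $s=(1-\ell^{-2})b/\rho_h^2$.

*Conversion with an oracle.* We convert $p$ blocks in turn. At step $i$, apart from the block being converted, we hold $p+1-i+2h$ blocks and SNR $t+(i-1)s$. Since

$$(p+1-i)b+(t+(i-1)s)\rho_h^2\ge(1-\ell^{-2})a_{h+1}=a_h,$$

these data give a center $c$ within $\rho_h$ of $x$, except with probability $\beta_h$.

Apply Lemma 1 with $\delta=1$. Let an oracle supply $\varrho$, the smallest point above $r$ in a geometric grid of ratio $1+e^{-\ell^2}$ on $[1,3\rho_0]$. Condition (7) holds because $\sqrt b\,\ell^{-2}\gg\ell$, and $\sqrt s|\theta|r$ has negligible mean.

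Thus $\Xi+\sqrt s\,c$, jointly with the retained data, is within total variation $\beta_h+Ce^{-\ell^2/C}$ of a fresh $U_s$. These errors add over the $p$ steps. At the end the SNR is $t+ps\ge a_h/\rho_h^2\ge\kappa t'$, where $t'=\kappa^3m/\rho_h^2\le1$.

*Denoising.* We use a blowing-up argument [21]. From $U=\sqrt{\kappa t'}\,x+Z$, form $\lceil e^{\ell^3}\rceil$ candidates

$$\varphi_{t'}\big(\kappa^{-1/2}U+(1-\kappa^{-1})^{1/2}Z_i\big).$$

Call a candidate good if its squared error is at most $\kappa m/t'=\rho_h^2/\kappa^2$. Let $q(Z)$ be the conditional probability that a given candidate is good.

By (6) and Markov's inequality, $\mathbb Eq\ge\varepsilon/2$, so $\{q\ge\varepsilon/4\}$ has Gaussian measure at least $\varepsilon/4$. By Gaussian concentration, $Z$ is within $\ell$ of this set w.o.p. A change of measure and Cauchy–Schwarz give $q(z')^2\le q(z)e^{\|z-z'\|^2/\varepsilon}$. Hence $q(Z)\ge(\varepsilon/4)^2e^{-\ell^2/\varepsilon}$ w.o.p., and so w.o.p. some candidate is good.

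*Removing the oracle.* Run the procedure for every sequence of oracle answers, using the same auxiliary randomness. This yields a list of $e^{O(\ell^4)}$ candidates that includes those of the correct run. The list is independent of the reserved block $G$. Except with probability $e^{O(\ell^4)-b/C}$, every candidate $z$ satisfies

$$\kappa^{-1/2}b\|z-x\|^2\le\|G(z-x)\|^2\le\kappa^{1/2}b\|z-x\|^2.$$

The candidate minimizing $\|Gz-Gx\|$ then has squared error at most $\rho_h^2/\kappa=\rho_{h+1}^2$. $\square$

#### A.2.3 Exchanging slices for SNR

An oracle cannot be used to compare information, since its answers might reveal $Y$. The next lemma avoids it and is the core of the proof. From now on,

$$b=\lfloor\sqrt m\rfloor,\qquad\nu=\lceil m^{1/4}\rceil,\qquad n=\lceil\varepsilon m\rceil,\qquad s=\frac b{\kappa^7m},\qquad\mathcal E_{p,q}=\mathcal E(pb,qs).$$

Call $(p,q)$ *admissible* if Lemma 2 applies to $\mathcal E(pb-n,qs)$. Put $M_{p,q}=\mathrm{mmse}(X|\mathcal E_{p,q})$ and $M^Y_{p,q}=\mathrm{mmse}(X|\mathcal E_{p,q},Y)$. Both are nonincreasing in $p$ and $q$. Define

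$$\Lambda_{p,q}=1+\frac{M_{p-\nu,q}-M_{p,q}}{\nu b}+\frac{M_{p-1,q}-M_{p+1,q+1}}b+\frac{M^Y_{p,q}-M^Y_{p+1,q+2}}b.$$

**Lemma 3.** For admissible $(p,q)$,

$$\mathsf I(Y;\mathcal E_{p,q+1})\le\mathsf I(Y;\mathcal E_{p+1,q})+C\ell^4m^{-1/8}s\,\Lambda_{p,q}.$$

*Proof.* Write $O=\mathcal E_{p,q}$ and $\Lambda=\Lambda_{p,q}$. We use a covariance bound of a type familiar from stochastic localization [20]. For any $\sigma$-field $\mathcal G$ and a fresh $U_s$,

$$\mathbb E\|\mathrm{Cov}(X|\mathcal G)\|_{\rm op}\le1/s+\mathrm{mmse}(X|\mathcal G)-\mathrm{mmse}(X|\mathcal G,U_s).\tag{9}$$

Indeed, along an eigenvector with eigenvalue $\lambda$, linear estimation lowers the error by $s\lambda^2/(1+s\lambda)\ge\lambda-1/s$.

*Step 1: a center and its distance from $X$.* Let $c_0$ be the estimator of Lemma 2 based on $\mathcal E(pb-n,qs)$. Fix its random seed so that $\|X-c_0\|^2\le\kappa^2m$ w.o.p. Let

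$$c_1=\mathbb E[X|\mathcal E_{p-\nu,q}],\qquad c_2=\mathbb E[X|\mathcal E_{p-1,q}].$$

Since $\nu b\le n$, the point $c_0$ is measurable with respect to both conditioning fields. Jensen's inequality, the boundedness of $T$, and Markov's inequality give $\|c_i-c_0\|\le2\sqrt m$ w.o.p.

We estimate squared distances using the last slices of $O$:

- $D_0$ is the average of $\langle g,X-c_0\rangle^2$ over the last $n$ slices.
- $D_2$ is the average of $\langle g,X-c_1\rangle^2$ over the last $\nu b$ slices, plus the average over the last $b$ slices of
$$\langle g,X-c_2\rangle^2-\langle g,X-c_1\rangle^2=\langle g,c_1-c_2\rangle\langle g,2X-c_1-c_2\rangle.$$

In each average, the vectors $g$ are independent of $X$ and of the centers appearing in that average. Bernstein's inequality therefore gives, w.o.p.,

$$\big|D_0-\|X-c_0\|^2\big|\le C\ell m^{1/2},\qquad\big|D_2-\|X-c_2\|^2\big|\le C\ell\big(m^{5/8}+m^{1/4}\|c_1-c_2\|\big).$$

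Consider the $O$-measurable event

$$\Omega=\{\|c_1-c_2\|^2\le m^{7/8},\ D_2\le(\kappa^2+\varepsilon/2)m\}.$$

Set $(c,D,\gamma)=(c_2,D_2,\ell^2m^{-5/16})$ on $\Omega$, and $(c,D,\gamma)=(c_0,D_0,\ell^2m^{-1/2})$ on $\Omega^c$. With $v=X-c$, we have w.o.p.

$$\|v\|^2\le\kappa^3m,\qquad\big|D-\|v\|^2\big|\le\gamma m.\tag{10}$$

We claim that

$$\mathbb P(\Omega^c)\le Cm^{-1/8}\Lambda.\tag{11}$$

Since $\mathbb E\|c_1-c_2\|^2=M_{p-\nu,q}-M_{p-1,q}\le\nu b\Lambda$, the first condition in $\Omega$ fails with probability at most $2m^{-1/8}\Lambda$.

Suppose that only the second condition fails. Outside a negligible event, we then have $\|X-c_2\|^2\ge\|X-c_0\|^2+\varepsilon m/4$. Expanding $\|X-c_0\|^2$ around $c_2$ shows that $|\langle c_2-c_0,X-c_2\rangle|\ge\varepsilon m/8$. Apply Chebyshev's inequality given $\mathcal E_{p-1,q}$, on the event $\|c_2-c_0\|\le2\sqrt m$. By (9), the resulting probability is at most

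$$Cm^{-1}\,\mathbb E\|\mathrm{Cov}(X|\mathcal E_{p-1,q})\|_{\rm op}\le Cm^{-1}(1/s+b\Lambda)\le Cm^{-1/2}\Lambda.$$

This proves (11).

*Step 2: conversion.* Conditionally on $(X,Y,O)$, apply Lemma 1 to block $p+1$. Use SNR $s'=\kappa^2s$, center $c$, $\delta^2=\varepsilon m$, and $\varrho^2=(D+\gamma m)_++\delta^2$. The map depends only on $O$.

On the event (10), we have $\varepsilon m\le r^2\le\kappa^4m$ and $r^2\le\varrho^2\le r^2+2\gamma m$. In particular $s'r^2\le b/\kappa$, so (7) holds. Also $|\theta|\le C\gamma+C|\zeta|\sqrt{\gamma/b}$, which is at most $C\gamma$ when $|\zeta|\le\ell$.

Redefine $\theta=0$ when $|\zeta|>\ell$ or (10) fails. In the latter case take $Z$ to be a fresh Gaussian vector. Now $Z$ is independent of $S=(X,Y,O,\theta)$, and we always have

$$|\theta|\le C\gamma,\qquad\|\theta v\|^2\le C\gamma^2m.\tag{12}$$

Put $\mu=\sqrt{s'}(1+\theta)v$. The vector $\Xi^*=\mu+Z$ equals $\Xi$ outside an event $F$ of negligible probability $\beta$.

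Conditioning on $F$ multiplies the law of $(S,\Xi^*)$ by a density of at most $1/\beta$. Comparing with the product of the law of $S$ and $\mathcal N(0,I_d)$ gives

$$\mathsf I(Y;\Xi^*|O,F)\le\mathsf I(S;\Xi^*|F)\le\log\tfrac1\beta+\mathbb E\big[\tfrac12\|\mu\|^2+\langle\mu,Z\rangle\,\big|\,F\big]\le\log\tfrac1\beta+\frac{Cm^6}{\sqrt\beta}.$$

By (2) and data processing,

$$\mathsf I(Y;\Xi^*|O)\le\mathsf I(Y;\mathcal E_{p+1,q}|O)+\text{negligible}.\tag{13}$$

*Step 3: removing the gain error.* For $\lambda\in[0,1]$, let $\mathcal G=\mathcal G_\lambda$ be generated by

$$O,\qquad\sqrt{(1-\lambda)s'}\,(1+\theta)v+Z_1,\qquad\sqrt{\lambda s}\,v+Z_2.$$

Let $\Psi(\lambda)=\mathsf I(Y;\mathcal G_\lambda|O)$. Then $\Psi(0)=\mathsf I(Y;\Xi^*|O)$ and $\Psi(1)=\mathsf I(Y;\mathcal E_{p,q+1}|O)$.

Write $\Delta W=\mathbb E[W|\mathcal G,Y]-\mathbb E[W|\mathcal G]$. Apply (1) to each channel, with and without conditioning on $Y$. The signals are bounded, so the partial derivatives are continuous, and

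$$2\Psi'(\lambda)=s\,\mathbb E\|\Delta v\|^2-s'\,\mathbb E\|\Delta v+\Delta(\theta v)\|^2.$$

The inequality $\|x+y\|^2\ge\|x\|^2/\kappa-\|y\|^2/\varepsilon$ gives

$$2\Psi'(\lambda)\le-\varepsilon s\,\mathbb E\|\Delta v\|^2+Cs\,\mathbb E\big\|\mathbb E[\theta v|\mathcal G,Y]\big\|^2.\tag{14}$$

By (11) and (12), the event $\Omega^c$ contributes at most $C\ell^4m^{-1/8}\Lambda$ to the last expectation. On $\Omega$, Cauchy–Schwarz in each direction yields

$$\big\|\mathbb E[\theta v|\mathcal G,Y]\big\|^2\le C\gamma^2\big\|\mathbb E[vv^\intercal|\mathcal G,Y]\big\|_{\rm op}\le C\ell^4m^{-5/8}\Big(\|\mathrm{Cov}(X|\mathcal G,Y)\|_{\rm op}+\|\mathbb E[X|\mathcal G]-c_2\|^2+\|\Delta v\|^2\Big).$$

Jointly with $(X,Y)$, the observations generating $\mathcal G$ can be simulated from $\mathcal E_{p+1,q+1}$ up to negligible total variation, by adding noise to $\Xi$ and to the extra $U_s$. Since $T$ is bounded, this changes MMSEs by a negligible amount. Up to such terms,

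$$\mathbb E\|\mathbb E[X|\mathcal G]-c_2\|^2=M_{p-1,q}-\mathrm{mmse}(X|\mathcal G)\le M_{p-1,q}-M_{p+1,q+1},$$

and, by (9),

$$\mathbb E\|\mathrm{Cov}(X|\mathcal G,Y)\|_{\rm op}\le1/s+M^Y_{p,q}-M^Y_{p+1,q+2}.$$

Both bounds are at most $C\sqrt m\,\Lambda$. The remaining term, $C\ell^4m^{-5/8}\mathbb E\|\Delta v\|^2$, is absorbed by the negative term of (14). Hence $\Psi'\le C\ell^4m^{-1/8}s\Lambda$. Integrating, using (13), and adding $\mathsf I(Y;O)$ proves the lemma. $\square$

#### A.2.4 Summing along a path

Let $Q=\lceil1/s\rceil$. For each integer $N$ with $7\varepsilon m\le Nb\le8\varepsilon m$, consider the path of points $(p,q)=(N+Q-1-q,q)$ with $0\le q<Q$. These points are admissible, since $pb-n\ge\varepsilon m$ and

$$pb-n+qsm\ge Nb-n+(Q-1)sm\ge(1+6\varepsilon)m-b-1\ge\kappa^5m.$$

Also $(N+Q)b\le8\varepsilon m+\kappa^7m+b\le k$ and $Qs\ge1$. Chaining Lemma 3 from $\mathcal E_{N+Q,0}$ to $\mathcal E_{N,Q}$ gives

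$$\mathsf I(Y;U_1)\le\mathsf I(Y;V_k)+C\ell^4m^{-1/8}s\sum_{\rm path}\Lambda_{p,q}.$$

There are at least $\sqrt m/C$ such paths. They are disjoint and lie in a square of side $C\sqrt m$. Every MMSE appearing in these $\Lambda_{p,q}$ is at most $Cm$, because the estimator $c_0$ is available.

Now sum $\Lambda_{p,q}$ over all paths. By monotonicity, its three differences telescope along lattice chains with steps $(\nu,0)$, $(2,1)$, and $(1,2)$. Each chain contributes at most $Cm$. The numbers of chains are $O(\nu\sqrt m)$, $O(\sqrt m)$, and $O(\sqrt m)$, respectively. After dividing by $\nu b$, $b$, and $b$, the total is at most $Cm$.

Some path therefore has $s\sum\Lambda_{p,q}\le C$. For $T$ in a ball of radius $m^3$, we conclude that

$$\mathsf I(Y;U_1)\le\mathsf I(Y;V_k)+m^{-1/9}.\tag{15}$$

#### A.2.5 Removing the boundedness assumption

Let $T$ now be arbitrary. If a law on $T$ has total variance at most $R^2$, where $R^2\ge m$, then (1) and (6) give

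$$\mathsf I(X;U_1)\le\frac12\int_0^1\Big(R^2\wedge\frac mt\Big)dt=\frac m2\Big(1+\log\frac{R^2}m\Big).\tag{16}$$

We first show that $\mathrm{mmse}(X|V_k)\le Cm$. Let $\mathcal T$ be a maximal $\rho$-separated subset of $T$, with $\rho=2\sqrt{m/\varepsilon}$. By (6), its points can be decoded from $U_1$ with error probability at most $\varepsilon$. Fano's inequality and (16) then show that a ball of radius $\lambda\rho$, $\lambda\ge1$, contains at most $(C\lambda)^{m/(1-\varepsilon)}$ points of $\mathcal T$.

Let $G$ be the matrix of $V_k$. Let $\hat x$ be the first point of $\mathcal T$, in a fixed enumeration, that minimizes $\|Gz-Gx\|$ to within $\rho\sqrt k$. Compare it with a net point within $\rho$ of $x$. The bounds $\mathbb P(\chi_k\le u\sqrt k)\le(2u)^k$ and $\mathbb P(\chi_k\ge u\sqrt k)\le(2/u)^k$ give

$$\mathbb P(\lambda\rho<\|\hat x-x\|\le2\lambda\rho)\le(2\lambda^{-\varepsilon})^k+(C\lambda)^{m/(1-\varepsilon)}(4\lambda^{\varepsilon-1})^k\le(C\lambda^{-\varepsilon})^k.$$

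The last step uses $m/(1-\varepsilon)\le(1-2\varepsilon)k$. The bound is at most $\lambda^{-3}$ for $\lambda\ge\lambda_0(\varepsilon)$. Summing over dyadic $\lambda$ gives $\mathbb E\|\hat x-x\|^2\le Cm$.

Next, let $U'$ be an independent observation at SNR $t_0=m^{-2}$. Put $c=\varphi_{t_0}(U')$, $F=\{\|X-c\|>m^3\}$, and $O=(U',1_F)$. By (6), $\mathbb E\|X-c\|^2\le m^3$, so $\beta=\mathbb P(F)\le m^{-3}$.

Given $O$, inequality (15) applies on $F^c$. On $F$ we use (16), with $\mathbb E[\|X-c\|^2|F]\le m^3/\beta$. Thus

$$\mathsf I(Y;U_1)\le\mathsf I(Y;O)+\mathsf I(Y;U_1|O)\le\mathsf I(Y;V_k,O)+m^{-1/9}+\frac{\beta m}2\Big(1+\log\frac{m^2}\beta\Big).$$

The last term is $O(\ell/m^2)$. Finally, by (1),

$$\mathsf I(Y;O|V_k)\le\mathsf I(X;U'|V_k)+\mathsf H(1_F)\le\tfrac12t_0\,\mathrm{mmse}(X|V_k)+\mathsf H(1_F)\le C/m.$$

This proves (5), and with it Theorem 1. $\square$

### A.3 Proof of Theorem 2

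Rescale so that $r=1$, and put $\tau=1/70$. Let $V$ be one slice and let $U=\sqrt\tau X+Z$. We first show that, for every law $\pi$ of $X$ on the ball and every bounded $f=f(X)$ with mean zero,

$$\mathbb E\big[\mathbb E[f|U]^2\big]\le\mathcal V:=\mathbb E\big[\mathbb E[f|V]^2\big].\tag{17}$$

Translate so that $\mathbb EX=0$. Then $\|X\|\le2$ and $\mathbb E\|X\|^2\le1$. Put $M_j=\mathbb E[fX^{\otimes j}]$, and let $h(g)$ be the degree-$j$ Hermite component of the polynomial $\langle M_j,g^{\otimes j}\rangle$. Then $\mathbb Eh^2=j!\|M_j\|^2$, and Gaussian hypercontractivity gives $\mathbb Eh^4\le9^j(\mathbb Eh^2)^2$.

The variable $\psi=h(g)\langle g,X\rangle^j$ is a function of $V$. It satisfies $\mathbb E[f\psi]=j!\|M_j\|^2$ and

$$\mathbb E\psi^2\le3^jj!\|M_j\|^2\cdot4^j\sqrt{(4j-1)!!}\le48^j(j!)^2\|M_j\|^2.$$

Since $\mathbb E[f\psi]^2\le\mathcal V\,\mathbb E\psi^2$, we obtain $\|M_j\|^2\le48^j\mathcal V$.

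Let $L_x(u)=e^{\sqrt\tau\langle u,x\rangle-\tau\|x\|^2/2}$, and let $\Gamma$ be the standard Gaussian measure. Jensen's inequality gives $\mathbb EL_X(u)\ge e^{-\tau/2}$. Also $\int L_xL_{x'}\,d\Gamma=e^{\tau\langle x,x'\rangle}$. Therefore

$$\mathbb E\big[\mathbb E[f|U]^2\big]=\int\frac{(\mathbb E[fL_X])^2}{\mathbb EL_X}\,d\Gamma\le e^{\tau/2}\sum_{j\ge1}\frac{\tau^j\|M_j\|^2}{j!}\le e^{\tau/2}(e^{48\tau}-1)\mathcal V\le\mathcal V,$$

which is (17).

For laws $P,Q$ on the ball, apply (17) with $\pi=\lambda P+(1-\lambda)Q$ and $f=d(P-Q)/d\pi$. For either channel, the output laws $P',Q'$ satisfy

$$\mathsf D_{\rm KL}(P'\|Q')=\int_0^1(1-\lambda)\int\frac{(dP'-dQ')^2}{\lambda\,dP'+(1-\lambda)\,dQ'}\,d\lambda.$$

Hence the output divergence of $U$ is at most that of $V$. Taking $P=P_{X|Y}$ and $Q=P_X$ gives $\mathsf I(Y;U)\le\mathsf I(Y;V)$.

This holds for every joint law, so it also holds conditionally on other observations. Replacing the $k$ slices one at a time gives $\mathsf I(Y;V_k)\ge\mathsf I(Y;\sqrt{k\tau}X+Z)$. The two-sided claim follows as for (4). $\square$

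### A.4 Proof of Theorem 3

For $A\in\mathrm{St}(k,d_x)$ and $t>0$, Proposition 1 gives $\dim_1(tA^\intercal X)\le k$, and likewise for $Y$. Hence $\mathsf R_k\ge\mathsf I_{1/t}(A^\intercal X;B^\intercal Y)$. Letting $t\to\infty$ shows that $\overline{\mathsf{SI}}_k\le\mathsf R_k$ for every $k$. In particular, $m^\star(\eta)\le k^\star(\eta)$.

Conversely, let $W,W'$ be feasible for $\mathsf R_{k/(1+\varepsilon)}$. A $k$-dimensional projection of $WX$ is a linear image of $X$ of rank at most $k$. It is therefore a function of a $k$-dimensional projection of $X$. By (4),

$$\overline{\mathsf{SI}}_k(X;Y)\ge\overline{\mathsf{SI}}_k(WX;W'Y)\ge\mathsf I(WX+Z;W'Y+Z')-2k^{-1/10}.$$

Consequently, every integer $k>(1+\varepsilon)m^\star(\eta')+K_\varepsilon+(2/(\eta-\eta'))^{10}$ satisfies $\overline{\mathsf{SI}}_k\ge\mathsf I(X;Y)-\eta$. For the last claim, take $W$ and $W'$ to be $1/\sigma$ times the identity. $\square$

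### A.5 Proofs of Propositions 2 and 3

**Proposition 2.** Let $\xi=(\xi_1,\xi_2)\sim\mathcal N(0,I_{a+n})$, $\rho^2=\varepsilon/2$, and $r_n^2=(1-n^{-1/4})r^2/n$. Put

$$X_0=(n\xi_1,\,r_n\xi_2),\qquad Y_0=\rho\xi+\sqrt{1-\rho^2}\,Z_1.$$

All canonical correlations of this pair equal $\rho$. So, for every $A\in\mathrm{St}(k,a+n)$ with $k\le(1-\varepsilon)m$,

$$\mathsf I(A^\intercal X_0;Y_0)\le-\frac k2\log(1-\rho^2)\le\frac{k\rho^2}{2(1-\rho^2)}\le\Big(1-\frac\varepsilon2\Big)\frac{\rho^2m}2.$$

On the other hand, as $n\to\infty$,

$$\mathsf I(X_0+\sigma Z;Y_0)\ge\frac{\rho^2}2\Big(\frac{an^2}{n^2+\sigma^2}+\frac{nr_n^2}{r_n^2+\sigma^2}\Big)\to\frac{\rho^2m}2.$$

The limiting gap is at least $\varepsilon^2m/8$.

Let $F=\{r_n\|\xi_2\|>r\}$, which has probability at most $e^{-\sqrt n/C}$, and set $X=X_01_{F^c}$. Then $X$ lies within $r$ of $\mathbb R^a\times\{0\}$. By (2), replacing $X_0$ by $X$ changes each information above by at most $2\mathsf H(1_F)+C\,\mathbb E[\|\xi\|^21_F]$, which tends to zero. Fix a large $n$.

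Finally, let $Y$ be a large multiple of the index of $Y_0$ in a fine finite partition. Then $\mathsf I_\sigma(X;Y)$ is arbitrarily close to $\mathsf I(X+\sigma Z;Y_0)$, while $\overline{\mathsf{SI}}_k(X;Y)\le\sup_A\mathsf I(A^\intercal X;Y_0)$. $\square$

**Proposition 3.** The support of $S$ is isometric to $\{1,\dots,d\}$ with the metric $\sqrt{|i-j|}$. Its doubling dimension is bounded, so Proposition 1 gives the first claim.

The nearest-point estimate $\hat J$ from either view satisfies $\mathbb P(\hat J=i|J=j)\le e^{-|i-j|/8}$. Thus $\mathsf H(J|X)\le\mathsf H(\hat J-J)\le C$, and likewise for $Y$. It follows that

$$\mathsf I(X;Y)\ge\mathsf H(J)-\mathsf H(J|X)-\mathsf H(J|Y)\ge\log d-2C.$$

For $A\in\mathrm{St}(k,d)$, the projected path has length $\sum_j\|A^\intercal e_j\|\le\sqrt{kd}$. Let $N=\lfloor\sum_{j\le J}\|A^\intercal e_j\|\rfloor$, which takes at most $1+\sqrt{kd}$ values. Given $N$, the vector $A^\intercal S$ lies in a set of diameter at most $1$. Hence, by (1),

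$$\mathsf I(A^\intercal X;Y)\le\mathsf I(A^\intercal X;J)\le\mathsf H(N)+\tfrac12\le\tfrac12\log(kd)+2.$$

Subtracting the two bounds completes the proof. $\square$
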